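# Minimizers of nonsmooth, semilinear parabolic control problems with convex control constraints are strongly stationary outside a set of sources of infinite codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a semilinear parabolic equation whose nonlinearity is Lipschitz on bounded sets, of linear growth, and directionally differentiable. Strong stationarity is known to be necessary for local optimality if the controls are unconstrained and act through an operator with dense range. Here they enter the equation affinely and range over any convex subset of a separable Banach space. Assuming maximal parabolic regularity and a compact embedding, we prove that the source terms for which some local minimizer is not strongly stationary form a set of infinite codimension. The objective may be smooth or belong to a class that includes finite maxima of smooth functionals. One exceptional set serves a whole Lipschitz family of problems with finitely many parameters, and no constraint qualification is imposed. Examples show that this set can be dense and cannot in general be chosen independently of the objective. We apply the result to the nonsmooth maximum principle and to a heat equation involving the max-function.

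**Key words.** Optimal control of PDEs, strong stationarity, control constraints, genericity, maximum principle

## 1. Introduction

We study necessary optimality conditions for problems such as

$$\min J(y,u)\quad\text{s.t.}\quad \dot y+Ay+f(y)=Bu+g,\quad y(0)=0,\quad u\in U_{\rm ad},\tag{1.1}$$

where $f$ is locally Lipschitz and directionally differentiable. Meyer and Susu [11, Theorem 5.3] showed that a local minimizer admits an adjoint state $p$ and a multiplier $\lambda$ which satisfy, besides an adjoint and a gradient equation,

$$\langle\lambda(t),v\rangle\ge\langle p(t),f'(\bar y(t);v)\rangle\quad\text{for all } v.\tag{1.2}$$

The resulting system is called *strong stationarity*. Their proof needs *ample controls*: there must be no control constraints, and $B$ must have dense range [11, Remark 5.5]. This excludes boundary controls, controls on a subdomain, finitely many actuators, and control bounds. Without ample controls (1.2) can be false, and the question becomes how often this happens.

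Our main result, Theorem 5.1, answers this for every bounded $B$ and every convex $U_{\rm ad}$, under Assumption 2.1. *The sources $g$ for which some local minimizer is not strongly stationary form a set of infinite codimension.* This means that, for every $\kappa$, the set is covered by countably many closed sets whose sections with suitable finite-dimensional spaces have Hausdorff codimension at least $\kappa$ (Definition 2.5). Such a set is meagre and null for every nondegenerate Gaussian measure. It also stays negligible when finitely many parameters are eliminated, which null sets in general do not. This has the following consequences.

- One generic source works for all values of finitely many parameters at once, such as Tikhonov weights and control bounds.
- For any $g_0$ and almost every $k$, none of the sources $g_0+\sigma k$ with $\sigma\neq0$ is exceptional.
- Finitely many inequality constraints on the state can be added. A generic source gives strong stationarity in Fritz John form at all constraint levels.
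- For ODEs with Lipschitz, directionally differentiable dynamics and smooth terminal inequalities, a generic source gives the maximum principle with the Fréchet subdifferential in place of Clarke's, for all initial states.

The theorem makes no assertion about a prescribed source, and it does not cover pointwise state constraints.

The proof has two parts. First, we show that a control is strongly stationary exactly when its cost cannot be lowered to first order by varying the control and adding a rapidly oscillating source. Failure of strong stationarity therefore produces arbitrarily many almost orthogonal source directions in which a local value function decreases at a fixed rate. Second, a volume estimate shows that a Lipschitz function can behave in this way only on a set of large codimension. Continuous time is essential: after time discretization the exceptional set can contain a hyperplane.

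We now turn to earlier work. Strong stationarity for ample controls goes back to Mignot [12]. Besides [11], we mention [7] for semilinear elliptic equations and [6] for rate-independent evolutions. For box constraints, Wachsmuth [18] treated the obstacle problem under conditions on the bounds and gave counterexamples. Betz [3, 4] and Nhu and Son [13] treated nonsmooth elliptic equations under constraint qualifications, which are assumptions on the unknown minimizer. The weaker M-stationarity was established for a class of problems in Lebesgue spaces in [9].

In finite dimensions, generic optimality conditions are usually obtained by showing that a constraint qualification holds generically [16, 17]. Proposition 5.4 shows that this is impossible in our setting. Reading multipliers off a value function is a classical idea [8, Chapter 6], and Lipschitz functions on separable spaces are Gâteaux differentiable outside small sets [2, 14, 15]. Differentiability theorems cannot give infinite codimension, however, because value functions may be nondifferentiable along hypersurfaces. Our oscillations are of the kind used in relaxation [19] and dithering [20], and our notion of smallness is modelled on Aronszajn's [2].

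Section 2 contains the assumptions. Section 3 characterizes strong stationarity by oscillating sources, and Section 4 provides the volume estimate. The main theorem and the maximum principle are proved in Section 5. Section 6 treats the heat equation. Routine proofs are collected in two appendices.

**Notation.** All spaces are real, $I=\,]0,T[$, $r'=r/(r-1)$, and $C$ is a generic constant. We write $\dim$ for the Hausdorff dimension, with $\dim\emptyset=-\infty$. A Gaussian measure is *nondegenerate* if its Cameron–Martin space is dense.

## 2. Standing Assumptions and Preliminaries

We allow a parameter $s$ and a coupling of state and control:

$$\min J(y,u,s)\quad\text{s.t.}\quad \dot y+Ay+F(y,u,s)=g,\quad y(0)=0,\quad u\in U_{\rm ad}.\tag{P}$$

**Assumption 2.1.**

1. $X$ and $Y$ are separable reflexive Banach spaces, and $1<r<\infty$. The operator $-A$ generates an analytic semigroup on $X$, and its domain $\mathcal D$ is continuously embedded in $Y$. Set
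$$\mathcal G=L^r(I;X),\qquad \mathbb W=\{y\in W^{1,r}(I;X)\cap L^r(I;\mathcal D):y(0)=0\}.$$
The operator $L=\partial_t+A:\mathbb W\to\mathcal G$ is an isomorphism, and $\mathbb W$ is compactly embedded in $C([0,T];Y)$.

2. $U_{\rm ad}$ is a nonempty convex subset of a separable Banach space $\mathcal U$. The parameter $s$ ranges over a set $\Sigma\subset\mathbb R^d$, $d\ge0$.

3. For $y\in C([0,T];Y)$, $u\in U_{\rm ad}$ and $s\in\Sigma$, we have $F(y,u,s)(t)=f_{u,s}(t,y(t))$. The function $f_{u,s}:I\times Y\to X$ is measurable in $t$, directionally differentiable in its second argument, and satisfies $f_{u,s}(\cdot,0)\in\mathcal G$. The map $u\mapsto F(y,u,s)$ is affine. On each bounded subset of $U_{\rm ad}\times\Sigma$ there are a constant $K$ and, for each $R>0$, a constant $\ell$ such that
$$\begin{aligned}
\|f_{u,s}(t,x)-f_{u,s}(t,0)\|_X&\le K(1+\|x\|_Y)&&\text{for all }x\in Y,\\
\|f_{u,s}(t,x)-f_{u,s}(t,x')\|_X&\le \ell\|x-x'\|_Y&&\text{if }\|x\|_Y,\|x'\|_Y\le R,\\
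\|F(y,u,s)-F(y,u',s')\|_{\mathcal G}&\le\ell(\|u-u'\|_{\mathcal U}+|s-s'|)&&\text{if }\|y\|_{C([0,T];Y)}\le R.
\end{aligned}$$

4. Let $\mathcal Y=L^r(I;\mathcal D)\times Y$, and identify $y\in\mathbb W$ with $(y,y(T))\in\mathcal Y$. The objective $J:\mathcal Y\times\mathcal U\times\Sigma\to\mathbb R$ is locally Lipschitz and, for fixed $s$, directionally differentiable. At each point its derivative is a convex function of the direction $(\eta,\zeta,h)\in L^r(I;\mathcal D)\times Y\times\mathcal U$. For fixed $(\zeta,h)$ this derivative is weakly sequentially continuous in $\eta$.

**Remark 2.2.** The choice $F=f(y)-Bu$ gives (1.1), with $f$ as in [11] and any $B\in\mathcal L(\mathcal U,\mathcal G)$.

Item 1 holds in the setting of [11, Section 5]. There $A$ has maximal parabolic regularity, $\mathcal D$ is compactly embedded in $X$, and $(X,\mathcal D)_{\theta,\infty}\hookrightarrow Y$ for some $\theta<1-1/r$. Bounded subsets of $\mathbb W$ are equicontinuous in $X$ and bounded in $C([0,T];(X,\mathcal D)_{1-1/r,r})$, see [1, Theorem III.4.10.2]. Since $(X,\mathcal D)_{1-1/r,r}$ is compactly embedded in $(X,\mathcal D)_{\theta,\infty}$, the Arzelà–Ascoli theorem gives the required compactness.

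Item 4 admits all $C^1$ functionals and all continuous convex functions of $(y(T),u)$. It is preserved under nonnegative linear combinations and finite maxima.

Oscillating sources will be measured in the weaker norm

$$|k|_*=\|L^{-1}k\|_{\mathcal Y},\qquad k\in\mathcal G.$$

The next two results are proved in Appendix A.

**Lemma 2.3.** *Let $y\in\mathbb W$ and $\varphi,\psi\in\mathcal G$ satisfy $Ly+\varphi=\psi$ and $\|\varphi(t)\|_X\le\ell\|y(t)\|_Y$ a.e. Then*

$$\|y-L^{-1}\psi\|_{\mathbb W}\le C_\ell\|L^{-1}\psi\|_{L^r(I;Y)},\qquad \|y\|_{\mathbb W}\le C_\ell\|\psi\|_{\mathcal G},\qquad\|y\|_{\mathcal Y}\le C_\ell|\psi|_*.$$

*If $(y_n,\varphi_n,\psi_n)$ are such triples with a common $\ell$, and $\psi_n\rightharpoonup0$ in $\mathcal G$, then $y_n\rightharpoonup0$ in $\mathbb W$ and $y_n\to0$ in $C([0,T];Y)$.*

**Proposition 2.4.** *The state equation has a unique solution $y=S(u,g,s)\in\mathbb W$. On bounded subsets of $U_{\rm ad}\times\mathcal G\times\Sigma$, the map $S$ is Lipschitz with values in $\mathbb W$ and satisfies*

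$$\|S(u,g,s)-S(u',g',s')\|_{\mathcal Y}\le C\big(\|u-u'\|_{\mathcal U}+|g-g'|_*+|s-s'|\big).\tag{2.1}$$

We write $j(u,g,s)=J(S(u,g,s),u,s)$. Local minimizers of (P) are local minimizers of $j(\cdot,g,s)$ on $U_{\rm ad}$ with respect to the norm of $\mathcal U$.

**Definition 2.5.** A set $\mathcal E\subset\mathcal G$ has *infinite codimension* if the following holds for every $\kappa\in\mathbb N$ and every dense linear subspace $H\subset\mathcal G$. There are countably many closed sets $\mathcal E_i$ covering $\mathcal E$, and finite-dimensional subspaces $V_i\subset H$, such that

$$\dim\big(\mathcal E_i\cap(g+V)\big)\le\dim V-\kappa\tag{2.2}$$

for all $g\in\mathcal G$ and all finite-dimensional subspaces $V$ with $V_i\subset V\subset\mathcal G$.

This property passes to subsets and countable unions. The following lemma is proved in Appendix B.

**Lemma 2.6.** *Let $\mathcal E$ have infinite codimension.*

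1. *$\mathcal E$ is meagre and null for every nondegenerate Gaussian measure.*
2. *For each $g_0\in\mathcal G$ and each finite-dimensional subspace $G_0\subset\mathcal G$, the set*
$$\{k\in\mathcal G:\ g_0+e+\sigma k\in\mathcal E\text{ for some }e\in G_0,\ \sigma\neq0\}$$
*has infinite codimension.*

## 3. Directional Derivatives and Oscillating Sources

In this section we fix $g$, $s$ and a control $\bar u\in U_{\rm ad}$ with state $\bar y$. The control need not be optimal. We suppress $s$ and put

$$\mathcal K=\{\sigma(u-\bar u):\sigma\ge0,\ u\in U_{\rm ad}\},\qquad F'(\eta)(t)=f_{\bar u}'(t,\bar y(t);\eta(t)).$$

For $h=\sigma(u-\bar u)\in\mathcal K$ let

$$Bh=\sigma\big(F(\bar y,\bar u)-F(\bar y,u)\big).$$

Since $F$ is affine in $u$, the map $B$ is well defined, additive and positively homogeneous on the convex cone $\mathcal K$. For (1.1) it is the given operator $B$.

We denote the directional derivative of $J$ at $(\bar y,\bar u)$ by $J':\mathcal Y\times\mathcal U\to\mathbb R$. It is sublinear and Lipschitz. The set of its linear minorants is denoted by $\partial J\subset L^{r'}(I;\mathcal D^*)\times Y^*\times\mathcal U^*$.

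**Lemma 3.1.** *For each $\psi\in\mathcal G$ the equation $L\eta+F'(\eta)=\psi$ has a unique solution $\eta=S'(\psi)\in\mathbb W$. For $h\in\mathcal K$ and $k\in\mathcal G$,*

$$j'(h,k):=\lim_{\tau\searrow0}\frac{j(\bar u+\tau h,g+\tau k)-j(\bar u,g)}{\tau}=J'(S'(Bh+k),h).$$

*There is a constant $M>0$, independent of $h$, with*

$$|j'(h,k)-j'(h,\tilde k)|\le M\|k-\tilde k\|_{\mathcal G}.\tag{3.1}$$

*Proof.* The map $v\mapsto f'_{\bar u}(t,\bar y(t);v)$ vanishes at $0$ and is globally Lipschitz, uniformly in $t$. Proposition 2.4, applied to this nonlinearity, gives existence and uniqueness. By Lemma 2.3, $S'$ is globally Lipschitz.

Let $h=\sigma(u-\bar u)$, $\eta=S'(Bh+k)$ and $y_\tau=\bar y+\tau\eta$. For $\tau\sigma\le1$,

$$\begin{aligned}Ly_\tau+F(y_\tau,\bar u+\tau h)-g-\tau k={}&\big[F(y_\tau,\bar u)-F(\bar y,\bar u)-\tau F'(\eta)\big]\\&+\tau\big[\sigma(F(y_\tau,u)-F(y_\tau,\bar u))+Bh\big].\end{aligned}$$

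The first bracket is $o(\tau)$ in $\mathcal G$ by dominated convergence, and the second tends to zero. Lemma 2.3 yields $S(\bar u+\tau h,g+\tau k)=y_\tau+o(\tau)$ in $\mathbb W$. The formula for $j'$ follows because $J$ is locally Lipschitz. Estimate (3.1) follows because $J'$ and $S'$ are Lipschitz. □

The control $\bar u$ is *B-stationary* if $j'(h,0)\ge0$ for all $h\in\mathcal K$.

**Definition 3.2.** The control $\bar u$ is *strongly stationary* if there are $(\xi,\xi_T,\xi_u)\in\partial J$, $p\in L^{r'}(I;X^*)$ and $\lambda\in L^{r'}(I;Y^*)$ with

$$-\dot p+A^*p+\lambda=\xi,\qquad p(T)=\xi_T,\tag{3.2a}$$

$$\langle\lambda(t),v\rangle\ge\langle p(t),f'_{\bar u}(t,\bar y(t);v)\rangle\quad\forall v\in\mathcal D,\ \text{for a.a. }t\in I,\tag{3.2b}$$

$$\langle p,B(u-\bar u)\rangle+\langle\xi_u,u-\bar u\rangle\ge0\quad\forall u\in U_{\rm ad}.\tag{3.2c}$$

Equation (3.2a) means

$$\langle p,L\eta\rangle+\langle\lambda,\eta\rangle=\langle\xi,\eta\rangle+\langle\xi_T,\eta(T)\rangle\quad\forall\eta\in\mathbb W.\tag{3.3}$$

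Testing (3.3) with functions $\varphi(t)v$ shows that $p\in W^{1,r'}(I;\mathcal D^*)$ and that (3.2a) holds in $\mathcal D^*$. In the setting of [11], system (3.2) is therefore the system of [11, Theorem 5.3].

**Lemma 3.3.** *If $\bar u$ is not strongly stationary, there are $h\in\mathcal K$ and $\eta_1,\dots,\eta_m\in\mathbb W$ such that*

$$\eta=\sum_{i=1}^m\eta_i\qquad\text{and}\qquad e=\sum_{i=1}^m\big(L\eta_i+F'(\eta_i)\big)-Bh\tag{3.4}$$

*satisfy $J'(\eta,h)+M\|e\|_{\mathcal G}<0$.*

*Proof.* The triples $(\eta,h,e)$ of the form (3.4), with $m$ arbitrary, form a convex cone $\mathcal C\subset\mathcal Y\times\mathcal U\times\mathcal G$. Suppose that the continuous sublinear functional $P(\eta,h,e)=J'(\eta,h)+M\|e\|_{\mathcal G}$ is nonnegative on $\mathcal C$. Then

$$Q(z)=\inf_{z'\in\mathcal C}P(z+z')$$

satisfies $-P(-z)\le Q(z)\le P(z)$, is sublinear, and is nonpositive on $-\mathcal C$. By the Hahn–Banach theorem, $Q$ has a linear minorant. This functional lies below $P$ and is nonnegative on $\mathcal C$. It thus has the form $(\xi,\xi_T,\xi_u,-p)$ with $(\xi,\xi_T,\xi_u)\in\partial J$ and $p\in\mathcal G^*=L^{r'}(I;X^*)$.

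Evaluating it at $(0,h,-Bh)$ gives (3.2c). Evaluating it at $(\eta,0,L\eta+F'(\eta))$ gives

$$\Lambda(\eta):=\langle\xi,\eta\rangle+\langle\xi_T,\eta(T)\rangle-\langle p,L\eta\rangle\ge\langle p,F'(\eta)\rangle\ge-C\|\eta\|_{L^r(I;Y)}$$

for all $\eta\in\mathbb W$. The linear functional $\Lambda$ therefore extends to some $\lambda\in L^{r'}(I;Y^*)$, and (3.3) holds.

Now take $\eta=\varphi v$, where $0\le\varphi\in C_c^\infty(I)$ and $v$ runs through a countable dense subset of $\mathcal D$. Positive homogeneity gives (3.2b) for these $v$, and continuity gives it for all $v\in\mathcal D$. So $\bar u$ is strongly stationary, a contradiction. □

We call a sequence $(k_n)\subset\mathcal G$ a *dither* if $z_n=L^{-1}k_n$ satisfies $z_n\rightharpoonup0$ in $L^r(I;\mathcal D)$ and $z_n(T)=0$. The following equivalence holds for every source.

**Theorem 3.4 (Primal form of strong stationarity).** *The control $\bar u$ is strongly stationary if and only if*

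$$\liminf_{n\to\infty}j'(h,k_n)\ge0\quad\text{for all }h\in\mathcal K\text{ and all dithers }(k_n).$$

*In particular, strong stationarity implies B-stationarity.*

*Proof.* Assume (3.2), and let $\zeta_n=S'(Bh+k_n)$. By (3.3), (3.2b) and (3.2c),

$$\begin{aligned}j'(h,k_n)&\ge\langle p,L\zeta_n\rangle+\langle\lambda,\zeta_n\rangle+\langle\xi_u,h\rangle\\&\ge\langle p,Bh+k_n\rangle+\langle\xi_u,h\rangle\ge\langle p,k_n\rangle=\langle\xi-\lambda,z_n\rangle\to0.\end{aligned}$$

Conversely, suppose that $\bar u$ is not strongly stationary, and take $h,\eta_i,\eta,e$ from Lemma 3.3. Choose smooth, nonnegative, $1$-periodic functions $\rho_1,\dots,\rho_m$ with mean value $1$ and pairwise disjoint supports. Put

$$\vartheta_{n,i}(t)=\min\{1,n(T-t)\}\,(\rho_i(nt)-1),\qquad z_n=\sum_{i=1}^m\vartheta_{n,i}\eta_i\in\mathbb W,\qquad k_n=Lz_n.\tag{3.5}$$

The $\vartheta_{n,i}$ vanish at $T$ and tend to zero weakly-$*$ in $L^\infty(I)$. Hence $(k_n)$ is a dither.

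For $t<T-1/n$ we have $(\eta+z_n)(t)=\sum_i\rho_i(nt)\eta_i(t)$, and at most one term of this sum is nonzero. By positive homogeneity,

$$\psi_n:=F'(\eta+z_n)-\sum_iF'(\eta_i)$$

equals $\sum_i\vartheta_{n,i}F'(\eta_i)$ on $]0,T-1/n[$. Moreover, $(\psi_n)$ is bounded in $L^\infty(I;X)$. Thus $\psi_n\rightharpoonup0$ in $\mathcal G$. By (3.4),

$$L(\eta+z_n)+F'(\eta+z_n)=Bh+k_n+e+\psi_n.$$

Let $\zeta_n=S'(Bh+k_n+e)$. The last assertion of Lemma 2.3 applies to $\eta+z_n-\zeta_n$. It shows that $\zeta_n\rightharpoonup\eta$ in $L^r(I;\mathcal D)$ and $\zeta_n(T)\to\eta(T)$ in $Y$. Assumption 2.1.4 and the Lipschitz continuity of $J'$ now give

$$j'(h,k_n+e)=J'(\zeta_n,h)\to J'(\eta,h).$$

With (3.1) we arrive at

$$\limsup_{n\to\infty}j'(h,k_n)\le J'(\eta,h)+M\|e\|_{\mathcal G}<0.\tag{3.6}$$

This proves the equivalence. The final assertion follows by taking $k_n=0$. □

In the next lemma it is essential that $b$ and $c$ do not depend on $\omega$.

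**Lemma 3.5.** *If $\bar u$ is not strongly stationary, there are $h\in\mathcal K$ and rational numbers $b,c>0$ with the following property. For every $\omega>0$ there are $N\in\mathbb N$ and $k_1,\dots,k_N\in\mathcal G$ such that*

$$j'(h,k_n)<-c,\quad |k_n|_*<b\quad(1\le n\le N),\qquad\max_{\epsilon\in\{\pm1\}^N}\Big|\sum_{n=1}^N\epsilon_nk_n\Big|_*<\omega N.\tag{3.7}$$

*Proof.* We select from the sequence (3.5). It is bounded in $|\cdot|_*$ and satisfies (3.6). So there are rational $b,c>0$ for which the first two inequalities hold for all $n\ge n_0$.

Given $N$, weak convergence allows us to choose $n_0\le n_1<\dots<n_N$ successively so that

$$|(\vartheta_{n_\mu,i},\vartheta_{n_\nu,i})_{L^2(I)}|\le1/N\quad\text{for all }\mu\neq\nu\text{ and all }i.$$

For any signs, the averages $\Theta_i=N^{-1}\sum_\nu\epsilon_\nu\vartheta_{n_\nu,i}$ satisfy $\|\Theta_i\|_{L^\infty}\le C$ and $\|\Theta_i\|_{L^2}^2\le C/N$. Hence $|\Theta_i|\le N^{-1/4}$ outside a set of measure at most $CN^{-1/2}$. Since $\|\eta_i(\cdot)\|_{\mathcal D}^r$ is integrable, it follows that

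$$\frac1N\Big|\sum_\nu\epsilon_\nu k_{n_\nu}\Big|_*=\Big\|\sum_i\Theta_i\eta_i\Big\|_{L^r(I;\mathcal D)}\to0\quad\text{as }N\to\infty,$$

uniformly in the signs. Take $N$ large and relabel. □

## 4. Value Functions

We equip $\mathcal G\times\mathbb R^d$ with the norm $\|(k,s)\|_*=|k|_*+|s|$. Countably many value functions suffice to describe all local minimizers of all problems (P).

**Lemma 4.1.** *There is a countable family $\mathcal V$ of functions $\Phi:\mathcal G\times\mathbb R^d\to\mathbb R$, each Lipschitz with respect to $\|\cdot\|_*$, with the following property. If $\bar u$ is a local minimizer for the data $(g,s)$, then some $\Phi\in\mathcal V$ satisfies*

$$\limsup_{\tau\searrow0}\frac{\Phi(g+\tau k,s)-\Phi(g,s)}{\tau}\le j'(h,k)\quad\forall h\in\mathcal K,\ k\in\mathcal G.\tag{4.1}$$

*Proof.* Fix countable bases for the original topologies of $U_{\rm ad}$, $\mathcal G$ and $\Sigma$. Consider all triples $(O_1,O_2,O_3)$ of nonempty basic open sets such that $j$ is bounded on their product and $j(u,\cdot,\cdot)$ is $\|\cdot\|_*$-Lipschitz on $O_2\times O_3$, uniformly in $u\in O_1$. For each such triple, the function

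$$\Phi(g,s)=\inf_{u\in O_1}j(u,g,s)$$

is $\|\cdot\|_*$-Lipschitz on $O_2\times O_3$. Extend it to $\mathcal G\times\mathbb R^d$ with the same Lipschitz constant. These extensions form $\mathcal V$.

Let $\bar u$ be a local minimizer for $(g,s)$. By (2.1) and the local Lipschitz continuity of $J$, there is such a triple with $(\bar u,g,s)\in O_1\times O_2\times O_3$ for which $\bar u$ is optimal on $O_1$. Then $\Phi(g,s)=j(\bar u,g,s)$, while $\Phi(g+\tau k,s)\le j(\bar u+\tau h,g+\tau k,s)$ for small $\tau>0$. This gives (4.1). □

**Lemma 4.2 (Volume estimate).** *Let $Z$ be a normed space and let $\Phi:Z\to\mathbb R$ be Lipschitz with constant $\ell>0$. Let $b,c,\delta,\kappa>0$ and $q=1+4\ell b/c$. Suppose that $e_1,\dots,e_N\in Z$ satisfy*

$$\|e_n\|\le b,\qquad\max_{\epsilon\in\{\pm1\}^N}\Big\|\sum_{n=1}^N\epsilon_ne_n\Big\|\le\frac{cN}{2\ell q^\kappa}.\tag{4.2}$$

*Then the closed set*

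$$E=\{x\in Z:\ \Phi(x+\tau e_n)\le\Phi(x)-c\tau\ \text{ for }0\le\tau\le\delta,\ 1\le n\le N\}$$

*satisfies $\dim(E\cap(x_0+V))\le\dim V-\kappa$ for every $x_0\in Z$ and every finite-dimensional subspace $V$ containing $e_1,\dots,e_N$.*

*Proof.* It suffices to treat a nonempty bounded set $E_0\subset E\cap(x_0+V)$. Let $E_\rho$ be its open $\rho$-neighbourhood in $x_0+V$, and let $m(\rho)$ be the Lebesgue measure of $E_\rho$.

Put $\varepsilon=c/(4\ell)$ and let $0<\tau\le\delta$. Comparing $x\in E_{\varepsilon\tau}$ with a nearby point of $E_0$, we get

$$\Phi(x)-\Phi(x+\tau e_n)\ge c\tau-2\ell\varepsilon\tau=c\tau/2.\tag{4.3}$$

By Rademacher's theorem, the restriction of $\Phi$ to $x_0+V$ is differentiable almost everywhere. At each point of differentiability, a suitable choice of signs and (4.2) give

$$\sum_n|\partial_{e_n}\Phi(x)|=D\Phi(x)\sum_n\epsilon_ne_n\le\frac{cN}{2q^\kappa}.$$

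For $x\in E_{\varepsilon\tau}$, the segment from $x$ to $x+\tau e_n$ lies in $E_{(\varepsilon+b)\tau}=E_{q\varepsilon\tau}$. We sum (4.3) over $n$, integrate over $E_{\varepsilon\tau}$ and use Fubini's theorem:

$$\frac{cN\tau}{2}\,m(\varepsilon\tau)\le\tau\int_{E_{q\varepsilon\tau}}\sum_n|\partial_{e_n}\Phi|\,dx\le\frac{cN\tau}{2q^\kappa}\,m(q\varepsilon\tau).$$

Thus $m(\rho)\le q^{-\kappa}m(q\rho)$ for $\rho\le\varepsilon\delta$. Iteration gives $m(\rho)\le C\rho^\kappa$ for small $\rho$.

The open $\rho$-balls around a $2\rho$-separated subset of $E_0$ are disjoint and lie in $E_\rho$. Such a subset therefore has at most $C\rho^{\kappa-\dim V}$ points. Taking a maximal one, we cover $E_0$ by that many balls of radius $2\rho$. This is impossible for small $\rho$ if $\kappa>\dim V$, and otherwise it gives $\dim E_0\le\dim V-\kappa$. □

## 5. Strong Stationarity

**Theorem 5.1 (Strong stationarity without ample controls).** *Under Assumption 2.1, the set*

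$$\mathcal E=\{g\in\mathcal G:\ \text{for some }s\in\Sigma,\text{ some local minimizer of (P) is not strongly stationary}\}$$

*has infinite codimension. In particular, it is meagre and null for every nondegenerate Gaussian measure on $\mathcal G$.*

*Proof.* Fix $\kappa\in\mathbb N$, a dense subspace $H\subset\mathcal G$, and a countable dense subset $H_0\subset H$. For each $\Phi\in\mathcal V$ fix a Lipschitz constant $\ell>0$.

*(i) Construction of the covering.* Consider all choices of

- a function $\Phi\in\mathcal V$,
- positive rational numbers $b,c,\delta,R$,
- finitely many $k_1,\dots,k_N\in H_0$,

such that the vectors $e_n=(k_n,0)$ satisfy (4.2) in $Z=(\mathcal G\times\mathbb R^d,\|\cdot\|_*)$ with $\kappa+d$ in place of $\kappa$. There are countably many such choices. For the $i$-th one, let $E$ be the set in Lemma 4.2 and put

$$\mathcal E_i=\{g:(g,s)\in E\text{ for some }s\in\mathbb R^d,\ |s|\le R\},\qquad V_i=\operatorname{span}\{k_1,\dots,k_N\}.$$

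The set $\mathcal E_i$ is closed in $\mathcal G$, because $E$ is closed and $s$ ranges over a compact set.

Let $V\supset V_i$ be finite-dimensional. Then $\mathcal E_i\cap(g+V)$ is contained in the projection of $E\cap((g+V)\times\mathbb R^d)$. By Lemma 4.2 the latter set has dimension at most $(\dim V+d)-(\kappa+d)$. Projections do not increase dimension, so (2.2) holds.

*(ii) The sets $\mathcal E_i$ cover $\mathcal E$.* Let $\bar u$ be a local minimizer for $(g,s)$ which is not strongly stationary. Take $\Phi$ from Lemma 4.1 and $h,b,c$ from Lemma 3.5. Apply the latter lemma with

$$\omega=\frac{c}{2\ell}\Big(1+\frac{4\ell b}{c}\Big)^{-\kappa-d}.$$

The inequalities (3.7) are strict, and both $j'(h,\cdot)$ and $|\cdot|_*$ are continuous on $\mathcal G$. We may therefore assume $k_1,\dots,k_N\in H_0$. By (4.1), there is a rational $\delta>0$ with

$$\Phi(g+\tau k_n,s)\le\Phi(g,s)-c\tau\qquad(0\le\tau\le\delta,\ 1\le n\le N).$$

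Together with a rational $R>|s|$, these data form one of the choices in (i), and $g$ belongs to the corresponding $\mathcal E_i$.

The last assertion is Lemma 2.6.1. □

**Corollary 5.2.** *Let $g_0\in\mathcal G$ be arbitrary. For almost every $k$ with respect to any nondegenerate Gaussian measure, $g_0+\sigma k\notin\mathcal E$ for all $\sigma\ne0$. Moreover, there is a dense linear subspace $H\subset\mathcal G$ with $(g_0+H)\cap\mathcal E\subset\{g_0\}$.*

*Proof.* The first claim is Lemma 2.6 with $G_0=\{0\}$. For the second, let $(a_n)$ be a dense sequence in $\mathcal G$. Choose $k_n$ successively with $\|k_n-a_n\|_{\mathcal G}<1/n$, outside the meagre set of Lemma 2.6.2 for $G_0=\operatorname{span}\{k_1,\dots,k_{n-1}\}$. The span of all $k_n$ has the required properties. □

The next result treats the unknown optimal value as one more parameter.

**Corollary 5.3 (State constraints).** *Let $J_0,\dots,J_m$ satisfy Assumption 2.1.4. Consider (P) with the objective $J_0$ and the additional constraints $J_i\le\beta_i$, $1\le i\le m$. For all $g$ outside a set of infinite codimension, all $s\in\Sigma$ and all $\beta\in\mathbb R^m$, every local minimizer is strongly stationary for an objective $\sum_{i=0}^m\mu_iJ_i$ with*

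$$\mu_i\ge0,\qquad\sum_{i=0}^m\mu_i=1,\qquad\mu_i=0\ \text{ for inactive constraints}.\tag{5.1}$$

*Proof.* Apply Theorem 5.1 to $J=\max_{0\le i\le m}(J_i-\beta_i)$, with $\beta_0,\dots,\beta_m$ as additional parameters. A local minimizer of the constrained problem minimizes $J$ locally when $\beta_0$ is its objective value. The set $\partial J$ is the convex hull of the sets $\partial J_i$ with $i$ active, which gives the weights $\mu_i$. □

One might try to explain Theorem 5.1 by a constraint qualification that holds for generic $g$. The exceptional set would then be independent of the objective. The following example, based on Kupka's counterexample to Sard's theorem [10], rules this out.

**Proposition 5.4 (No generic constraint qualification).** *There are a state equation and a closed convex set $U_{\rm ad}$ satisfying Assumption 2.1 with the following properties.*

1. *For every $g$ there is a linear objective with a global minimizer that is not strongly stationary.*
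2. *There is one smooth objective that has, for every $g$, a B-stationary control that is not strongly stationary.*

*Proof.* Choose an odd function $\varphi\in C^2(\mathbb R)$ and $K>0$ with $\varphi(1)=1$, $\varphi'(0)=\varphi'(1)=0$ and $|\varphi''|\le2K$. For $w\in\ell^2(\mathbb Z)$ put

$$\gamma(w)=\sum_{n\in\mathbb Z}2^{-n}\varphi(2^{n/2}w_n).$$

Then $|\gamma(w)|\le K|w|^2$, and the functions $K|w|^2\pm\gamma(w)$ are convex and continuous. In $\mathcal U=L^r(I)\times L^1(I)\times L^2(I;\ell^2(\mathbb Z))$, the set

$$U_{\rm ad}=\{(u_1,u_2,w):\ u_2\ge K|w|^2+|u_1-\gamma(w)|\ \text{a.e.}\}$$

is therefore closed and convex. We take $X=Y=\mathbb R^2$, $A=0$ and the equations

$$\dot y_1=u_1+g_1,\qquad\dot y_2+|y_1|=g_2.$$

Given $g$, let $|g_1(t)|=\sum_n d_n(t)2^{-n}$ be a measurable binary expansion. Set $\bar w_n=-\operatorname{sgn}(g_1)\,d_n2^{-n/2}$. Then $\gamma(\bar w)=-g_1$ and $|\bar w|^2=|g_1|$. Since $\varphi'$ vanishes at $0$ and $\pm1$, Taylor's formula gives

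$$|\gamma(w)-\gamma(\bar w)|\le K|w-\bar w|^2.$$

The control $\bar u=(-g_1,K|\bar w|^2,\bar w)$ is admissible, and $\bar y_1=0$. Every admissible control satisfies

$$u_2-\bar u_2-2K\bar w\cdot(w-\bar w)\ge K|w-\bar w|^2+|u_1-\gamma(w)|\ge|u_1-\gamma(\bar w)|=|\dot y_1|.$$

Also $y_2(T)-\bar y_2(T)=-\int_I|y_1|\,dt\ge-T\int_I|\dot y_1|\,dt$. Hence $\bar u$ is a global minimizer of the linear objective

$$y_2(T)+T\int_I(u_2-2K\bar w\cdot w)\,dt.$$

Condition (3.2b) reads $\lambda\cdot v\ge p_2|v_1|$ for all $v\in\mathbb R^2$. It forces $\lambda_2=0$, so $p_2\equiv1$ by (3.2a). Then $\lambda_1\ge1$ and $-\lambda_1\ge1$, which is impossible. This proves the first claim.

The objective $y_2(T)+T\int_I(u_2-K|w|^2)\,dt$ does not depend on $g$ and has the same derivative at $(\bar y,\bar u)$. This proves the second claim. □

So Theorem 5.1 extends neither to arbitrary infinite-dimensional families of objectives nor to all B-stationary points. In the second example, strong stationarity is generically necessary and yet strictly stronger than B-stationarity.

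We finally consider ODEs. Meyer and Susu observe that their system is sharper than Clarke's maximum principle [8, Theorem 5.2.1], but covers far fewer problems. For generic sources, the sharper adjoint inclusion also holds with nonlinear control dependence and nonconvex control sets.

Let $W$ be a separable metric space. Let $\phi:I\times\mathbb R^n\times W\to\mathbb R^n$ be measurable in $t$ and continuous in $(x,w)$. Assume that $|\phi(t,0,w)|\le K$ and that $\phi(t,\cdot,w)$ is $K$-Lipschitz and directionally differentiable. For $J_0,\dots,J_m\in C^1(\mathbb R^n)$ consider

$$\min J_0(y(T))\quad\text{s.t.}\quad\dot y=\phi(t,y,w)+g,\quad y(0)=y_0,\quad J_i(y(T))\le\beta_i\ \ (1\le i\le m),\tag{5.2}$$

over all measurable $w:I\to W$. A *strong local minimizer* is optimal among all feasible processes with uniformly close states.

**Theorem 5.5 (Maximum principle).** *For all $g\in L^r(I;\mathbb R^n)$ outside a set of infinite codimension, the following holds for all $y_0$ and $\beta$. Every strong local minimizer $(\bar y,\bar w)$ of (5.2) admits weights $\mu_i$ as in (5.1) and an absolutely continuous $p$ with $p(T)=\sum_i\mu_i\nabla J_i(\bar y(T))$ such that, for a.a. $t$,*

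$$-\dot p(t)\cdot v\le p(t)\cdot\phi_x'(t,\bar y(t),\bar w(t);v)\quad\forall v\in\mathbb R^n,\tag{5.3a}$$

$$p(t)\cdot\phi(t,\bar y(t),\bar w(t))=\min_{w\in W}p(t)\cdot\phi(t,\bar y(t),w).\tag{5.3b}$$

*Proof.* We regard the vector field itself as the control. Let $Z$ be the separable Banach space of continuous $z:\mathbb R^n\to\mathbb R^n$ with $|z(x)|/(1+|x|^2)\to0$ at infinity, normed by the supremum of this quotient. Let $\mathcal U=L^r(I;Z)$, and let $U_{\rm ad}$ consist of all finite convex combinations of the functions $u_w(t)=\phi(t,\cdot,w(t))$.

Take $X=Y=\mathbb R^n$ and $A=0$, and use $\tilde y=y-y_0$ as the state. Put $s=(y_0,\beta_0,\dots,\beta_m)$ and

$$f_{u,s}(t,x)=-u(t)(y_0+x),\qquad J=\max_{0\le i\le m}\big(J_i(y_0+\tilde y(T))-\beta_i\big).$$

Assumption 2.1 is satisfied. Let $g$ lie outside the resulting set $\mathcal E$. Let $(\bar y,\bar w)$ be a strong local minimizer, and set $\beta_0=J_0(\bar y(T))$. Then $J=0$ at $\bar y$, and $J\ge0$ for all trajectories of the control system in a uniform neighbourhood of $\bar y$.

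Let $u=\sum_\nu\alpha_\nu u_{w_\nu}\in U_{\rm ad}$ have the state $\tilde y$. Switch periodically between the $w_\nu$, with time fractions $\alpha_\nu$ and period tending to zero. This gives ordinary controls $u^l$ with $F(\tilde y,u^l,s)\rightharpoonup F(\tilde y,u,s)$. By Lemma 2.3 their states converge uniformly to $\tilde y$. Together with Proposition 2.4, this shows $j(u,g,s)\ge0$ for all $u\in U_{\rm ad}$ near $u_{\bar w}$.

Thus $u_{\bar w}$ is a local minimizer of (P), and it is strongly stationary. The weights $\mu_i$ arise as in Corollary 5.3. Equation (3.2a) gives the terminal value and $\lambda=\dot p$, so (3.2b) is (5.3a). Finally, insert into (3.2c) controls that take a constant value on a measurable set and equal $\bar w$ elsewhere. Letting this value run through a countable dense subset of $W$ gives (5.3b). □

Inequality (5.3a) says that $-\dot p(t)$ is a Fréchet subgradient of $x\mapsto p(t)\cdot\phi(t,x,\bar w(t))$. At a concave kink there is no such subgradient, whereas Clarke's generalized gradient is never empty.

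## 6. Application to a Semilinear Heat Equation

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $Q=I\times\Omega$ and $r>2$. We take $\mathcal D=H^1(\Omega)$, $X=H^1(\Omega)^*$, $Y=L^2(\Omega)$, and $A=-\Delta$ with Neumann conditions. Assumption 2.1.1 follows as in [11, Lemma 6.2] and Remark 2.2. The state equation is

$$\dot y-\Delta y-\max\{y,0\}=Bu+g,\qquad y(0)=0.\tag{6.1}$$

A typical control operator is given by $\langle B_\Gamma u,v\rangle=\int_\Gamma uv$ on $\mathcal U=L^r(I;L^2(\Gamma))$. Here $\Gamma$ is any measurable subset of $\Omega$, or of $\partial\Omega$ with the surface measure.

**Theorem 6.1.** *Let $\mathcal U$ be a separable Banach space, $B\in\mathcal L(\mathcal U,\mathcal G)$, $U_{\rm ad}$ convex, and $J\in C^1(L^r(I;\mathcal D)\times\mathcal U)$. For all $g$ outside a set of infinite codimension, every local minimizer admits $p\in L^{r'}(I;H^1(\Omega))$ and $\lambda\in L^{r'}(I;L^2(\Omega))$ with*

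$$-\dot p-\Delta p+\lambda=\partial_yJ(\bar y,\bar u),\qquad p(T)=0,\tag{6.2a}$$

$$\lambda=-p\ \text{ a.e. in }\{\bar y>0\},\qquad-p\le\lambda\le0\ \text{ a.e. in }\{\bar y=0\},\qquad\lambda=0\ \text{ a.e. in }\{\bar y<0\},\tag{6.2b}$$

$$\langle B^*p+\partial_uJ(\bar y,\bar u),u-\bar u\rangle\ge0\quad\forall u\in U_{\rm ad}.\tag{6.2c}$$

*For a fixed $\Gamma$ and the data*

$$B=B_\Gamma,\qquad U_{\rm ad}=\{u_a\le u\le u_b\},\qquad J=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(I\times\Gamma)}^2,$$

*one exceptional set serves all $\alpha\ge0$, all real $u_a<u_b$, and all $y_d$ in a prescribed subspace of $L^2(Q)$ of countable dimension.*

*Proof.* We apply Theorem 5.1. By density, (3.2b) holds for all $v\in L^2(\Omega)$ and reads

$$\int_\Omega\lambda v\,dx\ge-\int_\Omega p\,\big(\chi_{\{\bar y>0\}}v+\chi_{\{\bar y=0\}}\max\{v,0\}\big)\,dx.$$

As in [11, Theorem 6.8], inserting $\pm v$ with $v\ge0$ gives $-\chi_{\{\bar y\ge0\}}p\le\lambda\le-\chi_{\{\bar y>0\}}p$. This is (6.2b).

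For the second part, write $u=u_a+(u_b-u_a)\tilde u$ with $0\le\tilde u\le1$. Use $\alpha$, $u_a$, $u_b$ and the coordinates of $y_d$ in a finite-dimensional subspace as the parameter $s$. Then take the union of the exceptional sets over countably many such subspaces. □

The exceptional set cannot be dispensed with.

**Proposition 6.2.** *Let $B=B_\Gamma$, $U_{\rm ad}=\{-1\le u\le0\}$ and $J=-\int_Qa\,y$, where $a\in L^\infty(Q)$ is positive a.e. Then every $g\in\mathcal G$ that vanishes on some interval $]0,\delta[$ is exceptional. In particular, $\mathcal E$ contains a dense linear subspace.*

*Proof.* By the comparison principle, $\bar u=0$ is a global minimizer. Its state vanishes on $]0,\delta[\,\times\Omega$. Suppose that (6.2) holds. Then $\lambda=-\chi p$ for a measurable $\chi:Q\to[0,1]$.

For $0\le\psi\in L^\infty(Q)$, the solution $\eta\in\mathbb W$ of $L\eta-\chi\eta=\psi$ is nonnegative. By (3.3), $\langle p,\psi\rangle=-\int_Qa\eta\le0$, so $p\le0$. Now (6.2b) forces $p=\lambda=0$ on $]0,\delta[\,\times\Omega$. This contradicts (6.2a), since $a>0$. □

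**Remark 6.3.** Generic optimal states need not avoid the kink. Take $\Gamma=\Omega$, $U_{\rm ad}=\{|u|\le1\}$ and

$$J=\int_\Omega y(T)\,dx-\int_Q\big(u+\tfrac12y\big)\,dx\,dt.$$

Testing (6.1) with $1$ shows that $J=\frac12\int_Q|y|+\text{const}$ along solutions. So the optimal state vanishes identically whenever $|g|\le1$. These sources have positive probability under every centred Gaussian measure on $C(\overline Q)$.

**Remark 6.4.** Infinite codimension is lost under time discretization. For $0<\tau<1$, minimize $-y_N$ subject to

$$y_i-y_{i-1}-\tau\max\{y_i,0\}=\tau(u_i+g_i),\qquad u_i\le0\quad(1\le i\le N),\qquad y_0=0.$$

By monotonicity, $\bar u=0$ is optimal. The counterpart of (6.2) requires $(1-\tau\chi_i)p_i=p_{i+1}$ with $\chi_i\in[0,1]$ and $p_{N+1}=-1$, together with $p_i\ge0$ whenever $\bar y_i=0$. The recursion makes every $p_i$ negative. Hence the whole hyperplane $\{g_1=0\}$ is exceptional.

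## Appendix A. The State Equation

Let $w\in\mathbb W$. By the variation of constants formula, $w$ coincides on $[0,t]$ with $L^{-1}(\chi_{]0,t[}Lw)$. Therefore

$$\|w(t)\|_Y^r\le C\int_0^t\|Lw\|_X^r\,d\tau.\tag{A.1}$$

*Proof of Lemma 2.3.* Put $z=L^{-1}\psi$ and $w=y-z$. Then $Lw=-\varphi$, and (A.1) gives

$$\|w(t)\|_Y^r\le C\ell^r\int_0^t\big(\|w\|_Y^r+\|z\|_Y^r\big)\,d\tau.$$

Gronwall's lemma yields $\|w\|_{C([0,T];Y)}\le C_\ell\|z\|_{L^r(I;Y)}$. Consequently

$$\|w\|_{\mathbb W}\le C\|\varphi\|_{\mathcal G}\le C_\ell\|z\|_{L^r(I;Y)}.$$

The other two estimates follow from $y=z+w$.

If $\psi_n\rightharpoonup0$, then $L^{-1}\psi_n\rightharpoonup0$ in $\mathbb W$, and by compactness $L^{-1}\psi_n\to0$ in $C([0,T];Y)$. The first estimate gives $y_n-L^{-1}\psi_n\to0$ in $\mathbb W$, which proves the last assertion. □

*Proof of Proposition 2.4.* Compose $f_{u,s}(t,\cdot)$ with the radial retraction onto the ball of radius $R$ in $Y$. The resulting nonlinearity $F_R$ is globally Lipschitz in the state. By (A.1), some iterate of the map $y\mapsto L^{-1}(g-F_R(y))$ is a contraction on $C([0,T];Y)$, so this map has a fixed point in $\mathbb W$.

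The growth condition, (A.1) and Gronwall's lemma bound the fixed point in $C([0,T];Y)$. The bound is independent of $R$ and uniform for bounded $(u,g,s)$. For large $R$ the fixed point therefore solves the state equation. Uniqueness follows from Lemma 2.3.

Two states $y=S(u,g,s)$ and $\hat y=S(u',g',s')$ satisfy

$$L(y-\hat y)+\big[F(y,u,s)-F(\hat y,u,s)\big]=g-g'+F(\hat y,u',s')-F(\hat y,u,s).$$

Lemma 2.3, Assumption 2.1.3 and the inequality $|\cdot|_*\le C\|\cdot\|_{\mathcal G}$ give both Lipschitz estimates. □

## Appendix B. Sets of Infinite Codimension

*Proof of Lemma 2.6.* (i) Take $\kappa=1$. Each closed set $\mathcal E_i$ meets every translate of $V_i$ in a Lebesgue null set, so it has no interior point. Hence $\mathcal E$ is meagre.

Let $\gamma$ be a nondegenerate Gaussian measure, and take for $H$ its Cameron–Martin space. Fubini's theorem gives $\int_{V_i}\gamma(\mathcal E_i-k)\,dk=0$. So $\gamma(\mathcal E_i-k)=0$ for some $k\in H$, and the Cameron–Martin theorem [5] yields $\gamma(\mathcal E_i)=0$.

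(ii) Fix $\kappa$ and $H$, and put $d_0=\dim G_0$. Take $\mathcal E_i$ and $V_i$ from Definition 2.5 with $\kappa+2d_0+2$ in place of $\kappa$. The set in question is covered by the closed sets

$$\mathcal E_{i,n}=\{\sigma(g-g_0-e):\ g\in\mathcal E_i,\ e\in G_0,\ \|e\|_{\mathcal G}\le n,\ 1/n\le|\sigma|\le n\}.$$

Let $k_0\in\mathcal G$, let $V\supset V_i$ be finite-dimensional, and put $V'=V+G_0+\mathbb Rk_0$. Then $\mathcal E_{i,n}\cap(k_0+V)$ lies in the image of

$$\big(\mathcal E_i\cap(g_0+V')\big)\times G_0\times\mathbb R$$

under the locally Lipschitz map $(g,e,\sigma)\mapsto\sigma(g-g_0-e)$. Its dimension is therefore at most

$$\dim V'-(\kappa+2d_0+2)+d_0+1\le\dim V-\kappa.\qquad\square$$
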